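\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb,dsfont}

\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathds{1}}

\begin{document}
\begin{frontmatter}

\title{Learning without Recall: \\ A Pathwise Proof for Summable Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the learning theorem of Rahimian and Jadbabaie for agents who recall their own last belief and put time-varying log-linear weights on the beliefs of their neighbors. The theorem concerns a strongly connected, aperiodic network with a globally identifiable truth. It says that all agents learn almost surely if the weights are summable and a certain series of their products diverges. Our proof applies the strong law of large numbers to each agent's own signals and then substitutes one inequality into itself. It needs no variance estimates, no Perron--Frobenius theory, and no aperiodicity. For summable weights, the same argument yields a necessary and sufficient condition for learning, and the exact rate.
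\end{abstract}

\end{frontmatter}

\section{Introduction \& Background}

An agent whose own signals cannot separate two states of the world may still tell them apart by listening to her neighbors. Fully Bayesian inference from what the neighbors report is difficult, and simple pooling rules have been studied in its place since \cite{DeGroot}. \cite{RJ} derive log-linear pooling rules from the behavior of Bayesian agents without recall. Their main result concerns agents who retain their own last belief and give their neighbors a weight proportional to $x_t$ at time $t$. In a strongly connected and aperiodic network with a globally identifiable truth, such agents learn almost surely, provided that $\sum_t x_t$ converges and a series of products of the $x_t$ diverges; see \eqref{eq:hyp} below.

Vanishing weights were later studied by \cite{MTJ}, by \cite{UJ} for time-varying graphs, and by \cite{ORC} for heterogeneous rules. Their learning theorems ask that the weights decay more slowly than $1/t$, which excludes summable weights. For the summable case we know of no argument other than the original one.

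That argument solves the recursion by matrix products and expands them in powers of the adjacency matrix. It bounds the coefficients, the variances and the initial bias, and invokes Kolmogorov's criterion to replace the random solution by its mean. Finally, it uses primitivity to bound all high powers of the matrix from below. The passage to the mean needs more justification than it receives. The cited criterion controls fluctuations only up to $o(t)$, and for an agent with uninformative signals the mean is itself $o(t)$, as we show in Subsection~\ref{sec:rate}.\footnote{The primitivity step also needs repair, since it takes all powers from the diameter plus one onward to be positive. The graph with edges $1\to2$, $2\to3$, $3\to1$, $2\to1$ is aperiodic and has diameter two, yet it has no walk of length four from $3$ to $3$.}

Our contribution is a proof that dispenses with these steps by removing the randomness \emph{before} the network acts on it. An agent's accumulated private evidence either drifts linearly toward the truth or does not move at all. It therefore lies below a straight line, and a recursion with nonnegative coefficients preserves this bound. Subsection~\ref{sec:main} contains the whole proof; the material after it is supplementary.

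Two ingredients are borrowed. Substituting an integral inequality into itself is the classical device behind Gronwall's inequality and Picard iteration. Following a single sample path outward from the agents who can reject a state on their own is how \cite{MRS} analyze a different, minimum-based, rule.

\section{The Model}

\paragraph*{\bf Notation.} We follow \cite{RJ} closely. The agents $[n]=\{1,\ldots,n\}$, $n\geq2$, are the vertices of a strongly connected directed graph $\mathcal{G}$. Agent $i$ observes the set $\mathcal{N}(i)$ of agents $j$ with an edge from $j$ to $i$. The adjacency matrix has $[A]_{ij}=1$ for $j\in\mathcal{N}(i)$ and zeros elsewhere. We write $\rho>0$ for its spectral radius, $B:=A/\rho$, and $b$ for the largest row sum of $B$. (The factor $\rho$ serves only to match the original normalization.) Random quantities are in boldface, $\one$ is the all-ones vector, and vector inequalities are entrywise.

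\paragraph*{\bf Signals and Environment.} The state space $\Theta$ is finite, and all probabilities are conditional on the true state $\theta$. At each time $t\geq0$, agent $i$ draws a signal $\mathbf{s}_{i,t}$ from the distribution $\ell_i(\cdot\mid\theta)$ on a finite set, independently over time and across agents. As is implicit in the original analysis, a signal that is possible under $\theta$ is possible under every state.\footnote{This costs nothing in Theorem~1. A possible signal that excludes a state is almost surely observed at some time, and \eqref{eq:rule} then spreads a zero belief in that state to every agent.} For a false state $\check\theta\neq\theta$, let
\[
h_i(\check\theta):=D_{KL}\big(\ell_i(\cdot\mid\theta)\,\|\,\ell_i(\cdot\mid\check\theta)\big).
\]
By the information inequality, cf. \citet[Theorem 2.6.3]{CT}, $h_i(\check\theta)\geq0$, with equality only if the two distributions coincide. We call agent $i$ \emph{informed} about $\check\theta$ if $h_i(\check\theta)>0$. We assume that the truth is \emph{globally identifiable}, meaning that every false state has an informed agent.

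\paragraph*{\bf Beliefs.} Agent $i$ starts from a full-support prior $\nu_i$ and forms $\bmu_{i,0}(\cdot)\propto\nu_i(\cdot)\,\ell_i(\mathbf{s}_{i,0}\mid\cdot)$. Given constants $0<\eta_t<1$, her belief at time $t\geq1$ is
\begin{equation}\label{eq:rule}
\bmu_{i,t}(\cdot)\propto\ell_i(\mathbf{s}_{i,t}\mid\cdot)\,\bmu_{i,t-1}(\cdot)\!\prod_{j\in\mathcal{N}(i)}\!\bmu_{j,t-1}(\cdot)^{1-\eta_t}.
\end{equation}
The \emph{weights} are $x_t:=\rho(1-\eta_t)$. The agent \emph{learns the truth} if $\bmu_{i,t}(\theta)\to1$ almost surely.

\section{Pathwise Analysis of Convergence \& Learning}

Fix a false state $\check\theta$ and drop it from the notation. Put
\[
\bphi_{i,t}:=\log\frac{\bmu_{i,t}(\check\theta)}{\bmu_{i,t}(\theta)},\qquad
\blam_{i,t}:=\log\frac{\ell_i(\mathbf{s}_{i,t}\mid\check\theta)}{\ell_i(\mathbf{s}_{i,t}\mid\theta)},
\]
and $\psi_i:=\log(\nu_i(\check\theta)/\nu_i(\theta))$. Omitting the index $i$ denotes the vector over all agents, so that $\mathbb{E}\{\blam_t\}=-h$. Agent $i$ learns exactly when $\bphi_{i,t}\to-\infty$ almost surely for each false state.

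Rule \eqref{eq:rule} says that $\bphi_t=(I+x_tB)\bphi_{t-1}+\blam_t$, with $\bphi_0=\psi+\blam_0$. Adding up the increments gives
\begin{equation}\label{eq:summed}
\bphi_t=\bS_t+\sum_{u=1}^{t}x_uB\bphi_{u-1},\quad \bS_t:=\psi+\sum_{\tau=0}^{t}\blam_\tau .
\end{equation}

The hypothesis of \cite{RJ} is
\begin{equation}\label{eq:hyp}
\sum_{u=1}^{\infty}x_u<\infty\quad\text{and}\quad\sum_{\tau=0}^{\infty}\sum_{j=d}^{\infty}M_j^{(\tau)}=\infty,
\end{equation}
where $d:=\operatorname{diam}(\mathcal{G})+1$, $M_0^{(\tau)}:=1$, and $M_j^{(\tau)}$ is the sum of $x_{u_1}\cdots x_{u_j}$ over all $\tau<u_1<\cdots<u_j$. We truncate these series by setting $F_0(t):=t+1$ and
\[
F_j(t):=\sum_{0\leq\tau<u_1<\cdots<u_j\leq t}x_{u_1}\cdots x_{u_j},
\]
where $\tau$ is summed over as well. Thus $F_j(t)$ increases to $F_j(\infty)=\sum_\tau M_j^{(\tau)}$. Grouping the terms by their last index gives
\begin{equation}\label{eq:F}
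F_{j+1}(t)=\sum_{u=1}^{t}x_uF_j(u-1).
\end{equation}

\subsection{Learning with Summable Weights}\label{sec:main}

We first bound the private evidence $\bS_t$. If $h_i>0$, then $\bS_{i,t}/(t+1)\to-h_i$ almost surely by the strong law, so $\bS_{i,t}+(t+1)h_i/2$ is bounded above. If $h_i=0$, then every $\blam_{i,t}$ is zero and the same expression is constant. Hence there is an almost surely finite $\bC\geq0$ such that
\begin{equation}\label{eq:line}
\bS_t\leq\bC\one-\tfrac12(t+1)h\quad\text{for all }t\geq0.
\end{equation}
The rest of the proof is deterministic.

Let $\Pi_t:=\prod_{u=1}^{t}(1+bx_u)$ and $\bz_t:=\bC\Pi_t\one-\bphi_t$. Since $\Pi_t=1+\sum_{u=1}^{t}bx_u\Pi_{u-1}$ and $B\one\leq b\one$, relations \eqref{eq:summed} and \eqref{eq:line} give
\begin{equation}\label{eq:z}
\bz_t\geq\tfrac12(t+1)h+\sum_{u=1}^{t}x_uB\bz_{u-1}.
\end{equation}
As $h$, $B$ and the $x_u$ are nonnegative, induction on $t$ shows that $\bz_t\geq0$. Either term on the right of \eqref{eq:z} may therefore be dropped. Keeping the first gives $\bz_t\geq\frac12F_0(t)h$. If $\bz_t\geq\frac12F_k(t)B^kh$ for all $t$, then keeping the second and using \eqref{eq:F} gives $\bz_t\geq\frac12F_{k+1}(t)B^{k+1}h$. Hence, for all $k,t\geq0$,
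\begin{equation}\label{eq:key}
\bphi_{i,t}\leq\bC\Pi_t-\tfrac12F_k(t)\,[B^kh]_i .
\end{equation}

Now assume \eqref{eq:hyp}, so that $\Pi_t\leq\exp(b\sum_ux_u)<\infty$. Let $k$ be the length of a shortest path from an informed agent to $i$. Then $0\leq k<d$ and $[B^kh]_i>0$. Splitting each product $x_{u_1}\cdots x_{u_j}$ into its first $k$ factors and the rest shows that
\begin{equation}\label{eq:split}
\sum_{j\geq k}F_j(t)\leq F_k(t)\prod_{u=1}^{\infty}(1+x_u).
\end{equation}
By \eqref{eq:hyp}, the product is finite and the left side tends to infinity with $t$. So $F_k(t)\to\infty$, and \eqref{eq:key} gives $\bphi_{i,t}\to-\infty$. This proves the theorem of Rahimian and Jadbabaie, with no need for aperiodicity:

\medskip\noindent{\bf Theorem 1.} \emph{Let $\mathcal{G}$ be strongly connected and the truth globally identifiable. If \eqref{eq:hyp} holds, then under \eqref{eq:rule} we have $\bphi_{i,t}(\check\theta)\to-\infty$ almost surely, for every agent $i$ and every $\check\theta\neq\theta$. That is, all agents learn the truth.}

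\subsection{The Converse and the Rate of Learning}\label{sec:rate}

Assume now only that $\sum_ux_u<\infty$, so that $\Pi_\infty:=\lim_t\Pi_t$ is finite. The comparison above can be made from both sides. Let
\[
m_t:=\sum_{j\geq0}F_j(t)B^jh,
\]
a finite sum because $F_j(t)=0$ for $j>t$. By \eqref{eq:F}, we have $m_t=(t+1)h+\sum_{u=1}^{t}x_uBm_{u-1}$. For each $\epsilon>0$, the two cases that led to \eqref{eq:line} give an almost surely finite $\bC_\epsilon\geq0$ such that, for all $t$,
\[
\pm\big(\bS_t+(t+1)h\big)\leq\bC_\epsilon\one+\epsilon(t+1)h .
\]
The vectors $\bz^\pm_t:=\bC_\epsilon\Pi_t\one+\epsilon m_t\mp(\bphi_t+m_t)$ then satisfy $\bz^\pm_t\geq\sum_{u=1}^{t}x_uB\bz^\pm_{u-1}$. By induction they are nonnegative, and so
\begin{equation}\label{eq:two}
|\bphi_{i,t}+m_{i,t}|\leq\bC_\epsilon\Pi_\infty+\epsilon\,m_{i,t}.
\end{equation}

Let $k$ again be the distance from the informed agents to $i$. Then $[B^jh]_i=0$ for $j<k$, and $[B^jh]_i\leq b^j\|h\|_\infty$ for all $j$. Splitting products as in \eqref{eq:split}, this time after $k+1$ factors, we get
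\[
0\leq m_{i,t}-F_k(t)[B^kh]_i\leq\|h\|_\infty b^{k+1}\Pi_\infty F_{k+1}(t).
\]
Moreover, \eqref{eq:F} gives, for every $N\geq0$,
\begin{equation}\label{eq:tail}
F_{k+1}(t)\leq F_{k+1}(N)+F_k(t)\sum_{u>N}x_u .
\end{equation}
If $F_k$ is bounded, then so are $F_{k+1}$, $m_{i,t}$ and, by \eqref{eq:two}, $\bphi_{i,t}$. If $F_k(t)\to\infty$, then \eqref{eq:tail} gives $F_{k+1}(t)=o(F_k(t))$, so that $m_{i,t}/F_k(t)\to[B^kh]_i$. In this case we divide \eqref{eq:two} by $F_k(t)$, let $t\to\infty$, and then let $\epsilon\to0$ along a sequence. We arrive at the following dichotomy:

\medskip\noindent{\bf Theorem 2.} \emph{Let $\mathcal{G}$ be strongly connected, the truth globally identifiable, and $\sum_ux_u<\infty$. Let $k$ be the distance to agent $i$ from the agents informed about $\check\theta$. If $\sum_\tau M_k^{(\tau)}=\infty$, then under \eqref{eq:rule}, almost surely,
\[
\lim_{t\to\infty}\frac{\bphi_{i,t}(\check\theta)}{F_k(t)}=-[B^kh(\check\theta)]_i<0 .
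\]
Otherwise $\bphi_{i,t}(\check\theta)$ is almost surely bounded, and agent $i$ does not learn the truth.}

\medskip
For example, let $x_t=ct^{-p}$ with $p>1$ and $0<c<\rho$. By \eqref{eq:F}, $F_k(t)$ has order $t^{1-k(p-1)}$, $\log t$ or $1$, according as $k(p-1)$ is less than, equal to or greater than one. A false state is thus rejected by exactly those agents who are within distance $1/(p-1)$ of an informed agent.

Theorem~2 replaces two side remarks of \cite{RJ}. Their condition for failure to learn, $\sum_\tau\sum_{j\geq0}M_j^{(\tau)}<\infty$, is never met, because $M_0^{(\tau)}=1$. Their condition for an exponential rate asks that $\sum_{j\geq d}F_j(t)$ grow linearly. For summable weights this is never met either: \eqref{eq:tail} gives $F_1(t)=o(t)$, and \eqref{eq:split} with $k=1$ then gives $\sum_{j\geq1}F_j(t)=o(t)$. With such weights, only the informed agents reject a false state exponentially fast.

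\paragraph*{\bf Weights that Are Not Summable.} The original paper also asserts that $\sum_ux_u<\infty$ is necessary for the beliefs to converge. This assertion is false, as can be seen from \eqref{eq:key}, which was derived without summability. Take $x_t=c/t$ with $0<c<1/b$; these weights are admissible because $1/b\leq\rho$. Then $\Pi_t\leq(et)^{bc}=o(t)$, while \eqref{eq:F} and Ces\`aro averaging give $F_k(t)/t\to c^k$ by induction on $k$. With $k$ the distance used above, \eqref{eq:key} yields
\[
\limsup_{t\to\infty}\frac{\bphi_{i,t}}{t}\leq-\tfrac12c^k[B^kh]_i<0
\]
almost surely. All agents learn exponentially fast, although $\sum_ux_u=\infty$.

\paragraph*{\bf Time-Invariant Updates.} For completeness we also cover the two time-invariant averaging rules of \cite{RJ}. Here we claim no novelty: the use of concentration inequalities for such rules is standard, cf. \cite{LJS} and \cite{NOU}. Both rules read $\bphi_t=W\bphi_{t-1}+\blam_t$, where $W=\eta I+(1-\eta)T$, $0\leq\eta<1$, and $[T]_{ij}=[A]_{ij}/|\mathcal{N}(i)|$. Let $s$ be the stationary distribution of $T$, which is positive by strong connectivity, and put $r:=s^{T}h>0$.

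If $Wy=y$ and $y_i$ is a largest entry of $y$, then $y_j=y_i$ for all $j\in\mathcal{N}(i)$; so $y$ is constant. Hence $I-W$ has rank $n-1$, its range is $s^{\perp}$, and $h=r\one+(I-W)v$ for some $v$. The mean of $\bphi_t=W^t\psi+\sum_{\tau=0}^{t}W^{t-\tau}\blam_\tau$ now telescopes:
\[
\mathbb{E}\{\bphi_t\}=-(t+1)r\one+W^t\psi-(I-W^{t+1})v .
\]
Since $W$ is stochastic, the last two terms are bounded, and the variables $[W^{t-\tau}\blam_\tau]_i$ lie in a fixed interval $[-L,L]$. By \cite{Hoeffding}, a sum of $t+1$ independent variables in $[-L,L]$ deviates from its mean by $\epsilon(t+1)$ or more with probability at most $2\exp(-\epsilon^2(t+1)/(2L^2))$. The Borel--Cantelli lemma gives $\bphi_{i,t}/t\to-r$ almost surely. Thus \emph{in a strongly connected network with a globally identifiable truth, both rules make every agent learn at the exponential rate $\min_{\check\theta\neq\theta}\sum_is_ih_i(\check\theta)$.}

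\paragraph*{\bf Concluding Remarks.} Learning with summable weights rests on two facts: private evidence without drift has no noise, and the log-linear update preserves inequalities. Together they reduce Theorem~1 to the strong law for a single agent and the bound \eqref{eq:key}. They also show that, for summable weights, the network decides whether an agent rejects a false state through one number only, namely her distance from the agents who can reject it on their own.

\begin{thebibliography}{10}

\bibitem[{Cover and Thomas(2006)}]{CT}
Cover, T.M. and Thomas, J.A. (2006). \emph{Elements of Information Theory}. Wiley, 2nd edition.

\bibitem[{DeGroot(1974)}]{DeGroot}
DeGroot, M.H. (1974). Reaching a consensus. \emph{Journal of the American Statistical Association}, 69(345), 118--121.

\bibitem[{Hoeffding(1963)}]{Hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301), 13--30.

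\bibitem[{Lalitha et~al.(2014)}]{LJS}
Lalitha, A., Javidi, T., and Sarwate, A. (2014). Social learning and distributed hypothesis testing. arXiv:1410.4307.

\bibitem[{Mitra et~al.(2019)}]{MRS}
Mitra, A., Richards, J.A., and Sundaram, S. (2019). A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine-resilience. arXiv:1907.03588.

\bibitem[{Molavi et~al.(2018)}]{MTJ}
Molavi, P., Tahbaz-Salehi, A., and Jadbabaie, A. (2018). A theory of non-Bayesian social learning. \emph{Econometrica}, 86(2), 445--490.

\bibitem[{Nedi\'c et~al.(2015)}]{NOU}
Nedi\'c, A., Olshevsky, A., and Uribe, C.A. (2015). Fast convergence rates for distributed non-Bayesian learning. arXiv:1508.05161.

\bibitem[{Oukaci et~al.(2026)}]{ORC}
Oukaci, S., Rodr\'iguez Farr\'es, P., and Cerquides, J. (2026). Non-Bayesian social learning with heterogeneous and time-varying aggregation rules. arXiv:2610.13611.

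\bibitem[{Rahimian and Jadbabaie(2015)}]{RJ}
Rahimian, M.A. and Jadbabaie, A. (2015). Learning without recall: A case for log-linear learning. arXiv:1509.08990.

\bibitem[{Uribe and Jadbabaie(2018)}]{UJ}
Uribe, C.A. and Jadbabaie, A. (2018). On increasing self-confidence in non-Bayesian social learning over time-varying directed graphs. arXiv:1812.09819.

\end{thebibliography}

\end{document}
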